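# Deterministic Mechanism Design for Facility Location Games on Networks Under Prelocated Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to add one facility to a network that already carries finitely many homogeneous facilities. The network has finitely many edges, some of which may be half-lines. Each of $n\ge2$ agents has a private location and pays her distance to the nearest facility. Qin, Fang and Liu gave deterministic strategy-proof mechanisms for a line and a circle with one prelocated facility. We ask which networks and placements admit such mechanisms.

We prove that an anonymous deterministic strategy-proof mechanism with a bounded approximation ratio exists if and only if the prelocated facilities meet every circle and every line (two-way infinite path) in the network. In every such case we determine the best maximum-cost ratio of these mechanisms exactly, and attain it with a group strategy-proof mechanism. The ratio is $2$ on a line or circle with any finite number of prelocated facilities. On a tree rooted at a single prelocated facility it is $2\max\{1,\max_v h(v)/r(v)\}$, where $r(v)>0$ is the depth of a junction $v$ and $h(v)$ is the height of its second-tallest child branch. Both values remain optimal without anonymity.

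We also characterize the networks that admit a bounded ratio when anonymity is dropped. For the social cost, the best deterministic ratio is $\Theta(n)$ on every fixed network satisfying the condition above.

**Keywords:** Facility location game, Prelocated facility, Network, Strategy-proofness, Approximation

## 1 Introduction

Facility location is the standard test case for approximate mechanism design without money [1]. A planner asks agents where they live and chooses a site, and no agent should gain by lying. Qin, Fang and Liu [2] considered the situation in which one facility already stands and the planner adds another. On the line and on the circle they obtained anonymous deterministic strategy-proof mechanisms with ratio $2$ for the maximum cost.

A prelocated facility changes the problem in two opposite ways. It can help: without it, every onto strategy-proof rule on a circle has a dictator [3]. It can also hurt: without it, a dictatorship has maximum-cost ratio $2$ on every network [4], whereas now the dictator may live beside the old facility and waste the new one.

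A real road system has junctions and loops, and usually more than one existing school or market. This suggests two questions.

- **Existence:** Which networks and placements of prelocated facilities admit a deterministic strategy-proof mechanism with a bounded ratio?
- **Efficiency:** How does the best ratio depend on the placement?

We answer the first question with and without anonymity. We answer the second exactly for anonymous mechanisms, the class studied in [2], under the maximum cost.

### 1.1 Related Work

Moulin [5] characterized strategy-proof single-facility rules on a line. Schummer and Vohra [3] treated trees and showed that onto strategy-proof rules have a dictator on every cycle. Our obstruction for circles is a counterpart of their theorem for agents who can fall back on an old facility. Alon et al. [4] studied approximation ratios on networks. Cantala [6] studied a one-dimensional public good when agents have an outside option. Our mechanism builds on target rules for trees [7], which select the point of the agents' convex hull closest to a fixed target.

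For two new facilities on a circle, Lu et al. [8] gave one facility to a dictator and placed the other by doubling a distance. The line version appears in [9], and Mechanism 1 of [2] uses the same formula with the prelocated facility in the dictator's place. We use this doubling idea too.

Fotakis and Tzamos [9] proved that no deterministic strategy-proof two-facility mechanism has a bounded ratio on a three-branch star. This already implies that no single constant works for all positions of a prelocated facility on that star. Option sets, their holes, and the propagation of local behavior along a line are tools from [8, 9], which we adapt to networks. Recent progress on several new facilities concerns randomized mechanisms [10–12].

Chan and Wang [13] improve access to a prelocated facility on a line by adding a shortcut. The closest work is [2]. Besides the results above, it gives deterministic social-cost bounds of $1.5$ and $n$ on the line and conjectures a linear lower bound. We know of no earlier tight bounds for this model beyond the line and the circle with one prelocated facility.

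### 1.2 Our Results

Deleting the prelocated facilities splits the network into *cells*. The network with its facilities is *admissible* if no cell contains a circle or a line. Table 1 summarizes the results, which hold for every $n\ge2$. The geometric quantity $\Gamma$ is defined in Section 4.1 and does not depend on $n$.

**Table 1.** Best maximum-cost ratios of deterministic strategy-proof mechanisms

| Network | Anonymous | Unrestricted | Theorems |
|---|---|---|---|
| Admissible | $2\Gamma$ | between $2\Gamma-2$ and $2\Gamma$ | 8, 10, 11, 13 |
| Line or circle, finitely many facilities | $2$ | $2$ | 14 |
| Tree, one facility | $2\max\{1,\max_v \frac{h(v)}{r(v)}\}$ | the same | 15 |
| Not admissible, but no unbounded cell contains a circle or line | $\infty$ | finite | 6, 16 |
| Some unbounded cell contains a circle or line | $\infty$ | $\infty$ | 5 |

**Remarks.** The best ratio is discontinuous in the placement. On a star with three unit legs, it is $2$ when the prelocated facility is at the center, and $2/a$ when the facility is at distance $a\in(0,1]$ from the center. For the social cost, our tools also give a lower bound of $n-1$ on every network (Theorem 12), which includes the bound conjectured in [2].

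## 2 Model

A *network* $G$ is a connected metric graph with finitely many edges, and at least one. Each edge is a segment of positive length or a half-line, called a *ray*. Agents and facilities may be at any point of $G$. A *circle* is a simple closed path, and a *line* is a simple path that is infinite in both directions.

The prelocated facilities form a public, finite, nonempty set $F\subset G$, whose points we regard as vertices. Let $r(x)$ be the distance from $x$ to $F$. The *cells* are the components of $G\setminus F$. Thus $(G,F)$ is admissible exactly when each cell is a tree with at most one ray.

For $x,y$ in the same cell, let $d(x,y)$ be their distance within that cell. Put $d(x,y)=\infty$ otherwise. A path from $x$ through $F$ has length at least $r(x)$, so an agent at $x$ facing a new facility at $y$ pays
$$cost(x,y)=\min\{r(x),d(x,y)\}.$$

All mechanisms in this paper are deterministic maps $f:G^n\to G$ with $n\ge2$. A mechanism is *strategy-proof* if no agent can lower her cost by misreporting. It is *group strategy-proof* if no coalition can misreport so that all its members strictly gain. It is *anonymous* if permuting the reports does not change the output.

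Let $MC(\mathbf x,y)$ and $SC(\mathbf x,y)$ be the maximum and the sum of the agents' costs. A mechanism is a *$\rho$-approximation* for the maximum cost if $MC(\mathbf x,f(\mathbf x))\le\rho\, MC(\mathbf x,y)$ for all $\mathbf x,y$, and likewise for the social cost. It is *bounded* if this holds for some finite $\rho$. Since $MC\le SC\le n\,MC$, boundedness does not depend on the objective.

**Notations.** We say that $y$ *helps* $x$ if $d(x,y)<r(x)$. By the triangle inequality,
$$y\text{ helps }x\ \Longrightarrow\ r(y)<2r(x).\tag{1}$$
For $w\notin F$ and small $\epsilon>0$, an *$\epsilon$-probe* of $w$ is a point $x$ on a shortest path from $w$ to $F$ with $r(x)=r(w)/2+\epsilon$. The point $w$ helps its probes. In a tree, $[x,y]$ is the path from $x$ to $y$. For a bounded cell $C$, let $R_C=\max_{z\in C}r(z)$.

In an admissible network, a *sink assignment* $p$ chooses a point $p_C\in C$ for every bounded cell $C$. The sink of an unbounded cell is the end of its ray, at infinity. We write $[z,p]$ for the path from $z$ toward the sink of its cell, and set $[z,p]=\emptyset$ for $z\in F$. A set $X\subseteq G\setminus F$ is *forward closed* if $y\in X$ implies $[y,p]\subseteq X$.

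## 3 General Networks

This section derives the structure that strategy-proofness forces on a bounded mechanism, and then the impossibility results.

### 3.1 Option Sets

Throughout Section 3, $g$ is a strategy-proof two-agent mechanism that is a $\rho$-approximation for the maximum cost, with $\rho<\infty$. Any bounded strategy-proof mechanism yields such a $g$ when agents $3,\dots,n$ are fixed at a point of $F$. This restriction preserves anonymity and the approximation guarantee.

The *option sets* of the two agents, when the other reports $z$, are
$$O_1(z)=\{g(x,z):x\in G\}\setminus F,\qquad O_2(z)=\{g(z,x):x\in G\}\setminus F.$$
Every statement below also holds with the agents exchanged.

**Lemma 1.**

(a) *If $y\in O_1(z)$ helps $x$, then $d(x,g(x,z))\le d(x,y)$. In particular, $g(y,z)=y$ for all $y\in O_1(z)$.*

(b) *$O_1(z)$ is closed in $G\setminus F$, and contains $z$ if $z\notin F$.*

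(c) *If $w\in O_1(z)$, then $cost(z,w)\le\rho\, r(w)$.*

*Proof.* Part (a) is strategy-proofness. If $y\notin F$ is a limit of points of $O_1(z)$, then (a) gives $g(y,z)=y$. The profile $(z,z)$ has optimum $0$, so $g(z,z)=z$ for $z\notin F$. This proves (b). For (c), $g(w,z)=w$, while a facility at $z$ has maximum cost at most $r(w)$. ∎

A small neighborhood of a point $v\notin F$ is a star centered at $v$. We call its legs the *directions* at $v$. By Lemma 1, for $a,b$ close to $v$,
$$d(a,g(a,b))\le d(a,b)\quad\text{and}\quad d(b,g(a,b))\le d(a,b).\tag{2}$$
Below, "near $v$" means so close that all points involved lie in this star, help one another, and have their distances measured in it.

A direction at $v$ is *$i$-open* if $O_i(v)$ contains an initial segment of it of positive length. If $a\in O_1(v)$ is near $v$, then $g(a,v)=a$. Strategy-proofness for agent 2 then gives
$$d(v,y)\ge d(v,a)\quad\text{for all }y\in O_2(a).\tag{3}$$

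**Lemma 2.** *Let $v\notin F$.*

(a) *If $a,b$ are near $v$ on one closed leg, then $g(a,b)\in[a,b]$. Moreover, $b\in O_i(a)$ implies $[a,b]\subseteq O_i(a)$.*

(b) *If a direction $e$ at $v$ is $i$-open and $v\in O_i(z)$ for some $z\in G$, then $O_i(z)$ contains an initial segment of $e$.*

(c) *If $e$ is $1$-open and $e'$ is $2$-open at $v$, then $e=e'$.*

*Proof.* (a) The first claim follows from (2). For the second, suppose that $(u,u')$ is a component of $[a,b]\setminus O_i(a)$, with $u$ nearer to $a$. Put agent $i$ at a point $x\in(u,u')$ strictly closer to $u'$ than to $u$, and put the other agent at $a$. The output lies in $[a,x]\cap O_i(a)\subseteq[a,u]$. Agent $i$ prefers her option $u'$, a contradiction.

(b) Let $i=1$, and let $[v,a]\subseteq O_1(v)$ be a short initial segment of $e$. Suppose that $[v,a]\not\subseteq O_1(z)$. By closedness, some $u\in O_1(z)\cap[v,a)$ is followed by an open subsegment $H$ disjoint from $O_1(z)$.

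Take $x$ just beyond $u$ and let $y=g(x,z)$. Lemma 1(a) gives $d(x,y)\le d(x,u)$. Since $x\in O_1(v)$ and $y\in O_2(x)$, inequality (3) gives $d(v,y)\ge d(v,x)$. So $y$ lies on $e$, beyond $u$ by at least $d(x,u)$ and at most $2d(x,u)$. For $x$ close enough to $u$ we get $y\in H$, although $y\in O_1(z)$.

(c) Suppose $e\ne e'$. Take $a\in O_1(v)$ on $e$ and $b\in O_2(v)$ on $e'$, at small positive distances $s$ and $s'$ from $v$. Let $y=g(a,b)$.

Assume first that $s>s'$. By (3), $d(v,y)\ge s$. By (2), $y$ is within $s+s'$ of both $a$ and $b$. The bound for $a$ forces $y$ onto $e$, and the bound for $b$ then forces $y=a$. Hence $a\in O_1(b)$.

By closedness, $a\in O_1(b)$ also when $s=s'$. By symmetry, $b\in O_2(a)$ in that case. Then $g(a,b)$ equals both $a$ and $b$, a contradiction. ∎

A directed simple path in a cell is *$i$-open* if its forward direction is $i$-open at every point other than its last.

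**Lemma 3.**

(a) *An $i$-open path that starts in $O_i(z)$ is contained in $O_i(z)$.*

(b) *Every simple path from $z$ to $z'$ in a cell has a point $m$ such that its part from $z$ to $m$ is $1$-open and its part from $z'$ to $m$ is $2$-open.*

*Proof.* Part (a) follows from closedness and Lemma 2(b).

For (b), identify the path with an interval $[0,\ell]$. Let $A\subseteq[0,\ell)$ consist of the points whose forward direction is not $1$-open. Let $B\subseteq(0,\ell]$ consist of the points whose backward direction is not $2$-open. By Lemma 2(c), $(0,\ell)\subseteq A\cup B$.

Let $s\in A$ and let $s'$ be slightly larger than $s$. Lemma 2(a) gives $g(s',s)=s$, since any other output would make the forward direction at $s$ $1$-open. Thus $s\in O_2(s')$, and Lemma 2(a) gives $[s,s']\subseteq O_2(s')$. Hence $s'\notin B$, so $s'\in A$. Symmetrically, points slightly smaller than a point of $B$ are not in $A$.

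Suppose that $a\in A$, $b\in B$ and $a<b$. Let $s=\sup(A\cap[a,b))$. The second property gives $s<b$, and the first then gives $s\notin A$. Hence $s>a$ and $s\in B$. But then the points slightly smaller than $s$ are not in $A$, contrary to the definition of $s$.

So no point of $A$ precedes a point of $B$. Take $m=\inf A$, or $m=\ell$ if $A$ is empty. ∎

**Lemma 4.** *We have $\rho\ge2$. If $[z,w]$ is an $i$-open path in a cell that is a tree, then $cost(z,w)\le\frac\rho2\,r(w)$.*

*Proof.* Take distinct $a,b$ as in Lemma 2(a) and let $y=g(a,b)$. Either $y=b$, or $y\ne b$ and $g(y,b)=y$. In both cases there are two distinct nearby agents with the facility at one of them. Their midpoint halves the maximum cost, so $\rho\ge2$.

For the second claim, follow a shortest path from $w$ to $F$, and let $w'$ be its last point on $[z,w]$. Then $r(w)=r(w')+d(w',w)$. Let $x$ be the $\epsilon$-probe of $w'$ on the remainder of this path, so that $d(z,x)=d(z,w')+d(w',x)$.

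Put agent $i$ at $x$ and the other agent at $z$, and let $y$ be the output. By Lemma 3(a), $w'\in O_i(z)$. Hence $d(x,y)\le d(x,w')$, which implies $d(z,y)\ge d(z,w')$. The optimum is at most $r(x)$, so
$$cost(z,w')\le cost(z,y)\le\rho\,(r(w')/2+\epsilon).$$
Letting $\epsilon\to0$ and using $\rho\ge2$, we obtain $cost(z,w)\le\frac\rho2r(w')+d(w',w)\le\frac\rho2r(w)$. ∎

### 3.2 Impossibility Results

**Theorem 5.** *If an unbounded cell contains a line or a circle, then no strategy-proof mechanism is bounded.*

*Proof.* Suppose $g$ exists. For fixed $w$, $cost(z,w)\to\infty$ as $z$ moves out along a ray. So Lemma 1(c) gives $w\notin O_1(z)\cup O_2(z)$ once $z$ is far enough out.

**Case 1** The cell contains a line. Fix $w$ on it, and take $z,z'$ far out on opposite sides. Lemma 3 gives $w\in O_1(z)$ or $w\in O_2(z')$, a contradiction.

**Case 2** The cell contains a circle. Fix a simple path in the cell that comes in along a ray and first meets the circle at $w$. Take $z$ far out on this path and $z'\ne w$ on the circle. The two arcs give two simple paths between $z$ and $z'$.

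Apply Lemma 3(b) to the first path, directed from $z$ to $z'$, and to the second, directed from $z'$ to $z$. Since $w\notin O_1(z)\cup O_2(z)$, both splitting points lie strictly on the $z$-side of $w$. Thus one arc is $2$-open at $z'$ and the other is $1$-open at $z'$. This contradicts Lemma 2(c). ∎

If $g$ is anonymous, then $O_1=O_2$. We then write $O$ and simply say *open*.

**Theorem 6.** *If a bounded anonymous strategy-proof mechanism exists, then $(G,F)$ is admissible. Moreover, for its two-agent restriction there is a sink assignment $p$ such that every path $[z,p]$ is open. Consequently, every $O(z)$ is forward closed.*

*Proof.* By Lemma 2(c), each point has at most one open direction. By anonymity and Lemma 1(a),
$$a\in O(b)\ \text{ and }\ b\in O(a)\ \Longrightarrow\ a=b.\tag{4}$$

Suppose a cell contains a circle, and take distinct $z,z'$ on it. By Lemma 3(b), each of the two arcs is entered by an open direction at one of its ends. Therefore $z$ is open into exactly one arc, and $z'$ is open into the other only. Lemma 3(b) now shows that the first arc is open from $z$ to $z'$ and the second from $z'$ to $z$. By Lemma 3(a), this contradicts (4). Together with Theorem 5, this proves admissibility.

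The open paths starting at $z$ are nested. Let $Q(z)$ be their union. By (4), the open direction at the end of an open path cannot lead back along that path. Hence, for $m\in Q(z)$, the path $Q(m)$ is the remainder of $Q(z)$. By Lemma 3(b), any two paths $Q(z),Q(z')$ in a cell meet. So all these paths end at one point of the cell, or all converge to $F$, or all run out along the ray.

Convergence to $F$ is impossible. It would give points $w\in O(z)$ with $r(w)\to0$ and $cost(z,w)\ge r(z)-r(w)$, contrary to Lemma 1(c). In an unbounded cell, a common last point is also impossible, by Lemma 1(c) with $z$ far out on the ray. The common ends therefore form a sink assignment. Forward closedness follows from Lemma 3(a). ∎

## 4 Admissible Networks

In this section $(G,F)$ is admissible.

### 4.1 Maximum Cost

We first define $\Gamma$. We then prove a lower bound of $2\Gamma$ and give a mechanism that matches it.

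Fix a sink assignment $p$. For $w\notin F$, let
$$L(w)=\begin{cases}R_C,&\text{if }w=p_C,\\ \sup\{cost(z,w):w\in[z,p]\},&\text{if }w\text{ is not a sink.}\end{cases}$$
Define
$$\Gamma_1(p)=\sup_{z,\ w\in[z,p]}\frac{cost(z,w)}{r(w)},\qquad
\Gamma_2(p)=\sup_{D,\ w}\ \min\left\{\frac{R_D}{r(w)},\frac{L(w)}{r(p_D)}\right\}.$$
In $\Gamma_2$, $D$ ranges over bounded cells and $w$ over points of the other cells. An empty supremum is $0$. Finally, let
$$\Gamma(p)=\max\{1,\Gamma_1(p),\Gamma_2(p)\},\qquad \Gamma=\min_p\Gamma(p).$$
The term $\Gamma_1$ measures conflicts inside a cell, and $\Gamma_2$ measures conflicts between cells.

**Lemma 7.** *Each $\Gamma(p)$ is finite, and the minimum is attained.*

*Proof.* If $w$ is close enough to $F$, or far enough along a ray, then $w\in[z,p]$ implies $r(z)\le r(w)$. For all other $w$, the value $r(w)$ is bounded away from $0$ and these $z$ lie in a bounded set. So $\Gamma_1(p)<\infty$. A term of $\Gamma_2(p)$ in which $w$ is not a sink is at most $\sqrt{R_D\Gamma_1(p)/r(p_D)}$, and there are finitely many other terms.

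Each term in the two suprema persists and varies continuously under a small change of $p$, provided $w$ moves with the sink when it is one. Thus $\Gamma(p)$ is lower semicontinuous. It tends to infinity as a sink approaches $F$, so compactness gives a minimizer. ∎

**Theorem 8.** *Any anonymous strategy-proof mechanism has an approximation ratio of at least $2\Gamma$ for the maximum cost.*

*Proof.* Let the ratio be $\rho=2t<\infty$, and take $g$ and $p$ from Theorem 6. Lemma 4 gives $t\ge\max\{1,\Gamma_1(p)\}$. Suppose that $\Gamma_2(p)>t$. Then there are a bounded cell $D$ and a point $w$ in a cell $C\ne D$ with
$$R_D>t\,r(w)\qquad\text{and}\qquad L(w)>t\,r(p_D).$$
Choose $\epsilon$-probes $x$ of $p_D$ and $x'$ of $w$, with $\epsilon$ so small that $R_D>\rho\, r(x')$ and $L(w)>\rho\, r(x)$.

Take $z\in D$ with $r(z)=R_D$. The profile $(z,x')$ has optimum at most $r(x')$, so its output must help $z$. Hence $O(x')$ meets $D$, and by forward closedness it contains $p_D$. Since $p_D$ helps $x$, we get $g(x,x')\in D$.

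Next we show that $w\in O(x)$.

**Case 1** $w=p_C$. The preceding argument applies with the two cells exchanged.

**Case 2** $w$ is not a sink. Choose $z'$ with $w\in[z',p]$ and $cost(z',w)>\rho\, r(x)$. The output $y=g(z',x)$ satisfies $cost(z',y)\le\rho\, r(x)$, so $d(z',y)<d(z',w)$. Since $[z',p]\subseteq[z',y]\cup[y,p]$, it follows that $w\in[y,p]\subseteq O(x)$.

Since $w$ helps $x'$, we get $g(x,x')\in C$, a contradiction. Thus $t\ge\Gamma(p)\ge\Gamma$. ∎

We now construct the mechanism. Fix $p$ and put $t=\Gamma(p)$. For $\tau\ge0$, let
$$U_\tau=\{y\notin F:\ r(w)\ge\tau\text{ for all }w\in[y,p]\}.$$
These sets are forward closed and shrink as $\tau$ grows. They are closed in $G\setminus F$, because $y\mapsto\min_{w\in[y,p]}r(w)$ is $1$-Lipschitz on each cell.

For a bounded cell $D$, define its *gap* to be the open interval
$$I_D=\big(r(p_D),\,R_D/t\big),$$
which is empty if $R_D\le t\,r(p_D)$. Distinct cells have disjoint gaps, by $\Gamma_2(p)\le t$ applied to their sinks. Put
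$$V_\tau=\begin{cases}U_{R_D/t}\cup\{p_D\},&\text{if }\tau\in I_D,\\ U_\tau,&\text{if }\tau\text{ is in no gap.}\end{cases}$$
For $\tau\in I_D$ we have $U_{r(p_D)}\supseteq V_\tau\supseteq U_{R_D/t}$. So the sets $V_\tau$ also shrink as $\tau$ grows, and they are closed and forward closed.

**Mechanism 1.** Given $\mathbf x$, proceed as follows.

1. Let $\beta_i=2r(x_i)$, except that $\beta_i=R_D/t$ if $x_i$ lies in a bounded cell $D$ and $2r(x_i)\in I_D$.
2. Agent $i$ *accepts* the points of $S_i=[x_i,p]\cup V_{\beta_i}$. Let $S=\bigcap_iS_i$.
3. If some point of $S$ helps some agent $i$, output the first point of $S$ on $[x_i,p]$. Otherwise output a fixed point of $F$.

On the line with $F=\{0\}$ and $x_1<0<|x_1|<x_n$, where $x_1,x_n$ are the extreme agents, the output is $\max\{x_n,2|x_1|\}$, as in [2].

**Lemma 9.** *The output $y$ does not depend on the choice of $i$ in Step 3, so Mechanism 1 is anonymous. Moreover, $cost(x_j,y)\le cost(x_j,w)$ for every agent $j$ and every $w\in S$.*

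*Proof.* No point of $V_{\beta_i}$ helps agent $i$. Indeed, by (1), no point of $U_\tau$ helps her when $\tau\ge2r(x_i)$. An extra point $p_D$ occurs only when $\beta_i\in I_D$, and then $x_i\notin D$ by Step 1.

Let $W$ be the set of agents helped by some point of $S$. For $i\in W$, all such points lie on $[x_i,p]$. Since $S$ is closed in $G\setminus F$, it has a first point $y_i$ on this path. This point helps $i$ and is her best point of $S$.

Let $i,j\in W$ with $\beta_i\ge\beta_j$. Since $y_j\notin V_{\beta_j}$ and $V_{\beta_i}\subseteq V_{\beta_j}$, we have $y_j\in[x_i,p]$. Therefore $y_j\in[y_i,p]$. Forward closedness now gives $y_i\notin V_{\beta_j}$. Hence $y_i\in[x_j,p]$, and so $y_i\in[y_j,p]$. Thus $y_i=y_j$.

Finally, an agent $j\notin W$ pays $r(x_j)$ at every point of $S$, and she never pays more. ∎

**Theorem 10.** *Mechanism 1 is group strategy-proof.*

*Proof.* Suppose a coalition $J$ misreports and obtains an output $y'$ that all its members strictly prefer. Then $y'$ helps all of them, so they lie in the cell of $y'$. Also, $y'\in S_j$ for every $j\notin J$.

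For $i\in J$, let $m_i$ be the first common point of $[y',p]$ and $[x_i,p]$. It lies on $[x_i,y']$. Choose $k\in J$ for which $m_k$ is last along $[y',p]$.

Under truthful reports, all members of $J$ accept $m_k$. All other agents accept it too, since their sets are forward closed. So $m_k\in S$. By Lemma 9, the truthful cost of agent $k$ is at most $cost(x_k,m_k)\le cost(x_k,y')$, a contradiction. ∎

**Theorem 11.** *Mechanism 1 is a $2\Gamma(p)$-approximation for the maximum cost. Hence the best ratio of an anonymous strategy-proof mechanism on an admissible network is exactly $2\Gamma$.*

*Proof.* Fix any $y^*\in G$ and let $\delta=MC(\mathbf x,y^*)$. Call agent $i$ *light* if $r(x_i)\le\delta$, and *heavy* otherwise. Light agents pay at most $\delta$, so it suffices to bound the cost of a heavy agent, located at $z$ say.

All heavy agents lie in one cell $C$, within distance $\delta$ of $y^*$. Let $m$ be the first common point of their paths toward the sink. It lies in the subtree they span, so $d(m,y^*)\le\delta$ and $d(z,m)\le2\delta$. All heavy agents accept $[m,p]$.

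Every light agent accepts $V_{2\delta}$. This is clear if $\beta_i\le2\delta$. Otherwise $x_i\in D$, $\beta_i=R_D/t$ and $2\delta\in I_D$ for some $D$, and she accepts both $U_{R_D/t}$ and $p_D$. By Lemma 9, the agent at $z$ therefore pays at most
$$cost(z,w)\qquad\text{for every }w\in[m,p]\cap V_{2\delta}.\tag{5}$$

For any $\tau\ge0$, one of the following holds.

- (i) $m\in U_\tau$.
- (ii) $[m,p]$ first enters $U_\tau$ at a point $w\ne m$. Then $w$ is a limit of points $w'\in[m,w)$ with $r(w')<\tau$, since no point of $[m,w)$ belongs to $U_\tau$.
- (iii) $[m,p]$ misses $U_\tau$. Then $C$ is bounded and $r(p_C)<\tau$.

**Case 1** $2\delta$ is in no gap. Take $\tau=2\delta$. In (i), the bound (5) gives a cost of at most $2\delta$. In (ii), it gives at most $t\,r(w)\le2t\delta$. In (iii), $r(p_C)<2\delta$ and $2\delta\notin I_C$, so $r(z)\le R_C\le2t\delta$.

**Case 2** $C$ is bounded and $2\delta\in I_C$. Then $p_C\in V_{2\delta}$, and (5) gives a cost of at most $t\,r(p_C)<2t\delta$.

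**Case 3** $2\delta\in I_D$ for some $D\ne C$. Take $\tau=R_D/t$, so that $U_\tau\subseteq V_{2\delta}$. Since $\Gamma_2(p)\le t$, every $w'\in C$ with $r(w')<\tau$ satisfies
$$L(w')\le t\,r(p_D)<2t\delta.$$
In (i), the cost is at most $2\delta$. In (ii), the points $w'$ approaching $w$ satisfy $cost(z,w')\le L(w')<2t\delta$, so $cost(z,w)\le2t\delta$. In (iii), $r(z)\le R_C=L(p_C)<2t\delta$.

In every case the cost is at most $2t\delta$. The last claim follows from Lemmas 7 and 9 and Theorems 8 and 10. ∎

### 4.2 Social Cost

**Theorem 12.** *On any network, admissible or not, every strategy-proof mechanism has a social-cost ratio of at least $n-1$. On an admissible network, Mechanism 1 is a $2\Gamma(p)\,n$-approximation for the social cost.*

*Proof.* The upper bound follows from Theorem 11 and $MC\le SC\le n\,MC$.

For the lower bound, let $f$ be bounded and strategy-proof, and put $g(x,z)=f(x,z,\dots,z)$. This $g$ is bounded. It is also strategy-proof: changing the $n-1$ reports at $z$ one at a time never lowers the cost at $z$ (cf. [8]).

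Take an edge with an endpoint in $F$, fix an interior point $z'$, and let $z$ approach that endpoint along the edge. By Lemma 1(c), eventually $z\notin O_2(z')$. By Lemma 3, the direction from $z$ toward $z'$ is then $1$-open. So $f(a,z,\dots,z)=a$ for $a\neq z$ near $z$ in this direction. The social cost is $(n-1)\,d(a,z)$, whereas a facility at $z$ gives $d(a,z)$. ∎

### 4.3 Discussion

The term $\Gamma_2$ cannot be omitted. Consider a star with legs of lengths $5$, $5$ and $11$, with facilities at the far ends of the last two legs. Put the sink on the long leg at distance $3$ from the center. Then $\Gamma_1\le1$, so the best anonymous ratio is $2$.

Now glue two copies of this star at a facility. If some sink is not in the interior of its long leg, the path to it from the midpoint of that leg reaches the center, and $\Gamma_1\ge5.5/5$. If both sinks are on the long legs, then $\Gamma_2\ge10/8$. So the best anonymous ratio is at least $11/5$, although each cell alone permits $2$.

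## 5 Lines, Circles and Trees

This section evaluates the bounds and extends the lower bounds to mechanisms that need not be anonymous. For an admissible network, let
$$\gamma=\max\left\{1,\ \sup_{w\in[z,z']}\frac{\min\{cost(z,w),cost(z',w)\}}{r(w)}\right\},$$
where $z,z'$ range over pairs in a common cell. Let $p^*$ put the sink of each bounded cell at a point farthest from $F$. All gaps are then empty.

**Theorem 13.** *On an admissible network, every strategy-proof mechanism has a maximum-cost ratio of at least $2\gamma$. Moreover,*
$$\Gamma\le\Gamma(p^*)=\max\{1,\Gamma_1(p^*)\}\le\gamma+1.$$

*Proof.* If $w\in[z,z']$, then by Lemma 3(b) either $[z,w]$ is $1$-open or $[z',w]$ is $2$-open. Lemma 4 gives the lower bound.

Let $t=\max\{1,\Gamma_1(p^*)\}$. Then $L(w)\le t\,r(w)$ for all $w$, including the sinks, and $R_D=r(p^*_D)$. In a term of $\Gamma_2(p^*)$, the first fraction is at most $1$ if $r(p^*_D)\le r(w)$. Otherwise the second is at most $t$. Hence $\Gamma(p^*)=t$.

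Suppose $w\in[z,p^*]$ and $cost(z,w)>\gamma\, r(w)$. Then $cost(z',w)\le\gamma\, r(w)$ for all $z'\in[w,p^*]$, so the cell $C$ of $z$ is bounded. Since $r(p^*_C)\ge r(z)>\gamma\, r(w)$, taking $z'=p^*_C$ gives $d(p^*_C,w)\le\gamma\, r(w)$. Therefore $cost(z,w)\le r(p^*_C)\le(\gamma+1)\,r(w)$. ∎

**Theorem 14.** *If every vertex of degree at least three belongs to $F$, then the best maximum-cost ratio is $2$, with or without anonymity. In particular, this holds on the line and the circle for every finite nonempty $F$.*

*Proof.* Each cell is an interval with at least one end at $F$, and $r$ is nondecreasing along every $[z,p^*]$. So $\Gamma_1(p^*)\le1$, and Theorems 11 and 13 apply. ∎

Now let $G$ be a tree rooted at its only prelocated facility. A *junction* is a non-root vertex $v$ with at least two child branches. The height of such a branch is the supremum of the distances from $v$ to its points. Let $h(v)\in(0,\infty]$ be the second-largest of these heights, counted with multiplicity.

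**Theorem 15.** *On a tree with one prelocated facility, the best maximum-cost ratio, with or without anonymity, is*
$$2\max\left\{1,\ \max_{v\text{ junction}}\frac{h(v)}{r(v)}\right\}.$$

*Proof.* Denote this value by $2t$. If some $h(v)$ is infinite, then a cell contains a line and Theorem 5 applies. Otherwise the network is admissible.

For a junction $v$, take $z,z'$ at distance $h(v)$ from $v$ in different child branches. Then $cost(z,v)=cost(z',v)=h(v)$. So $\gamma\ge t$, and Theorem 13 gives the lower bound.

For the upper bound, it suffices to show that $\Gamma_1(p^*)\le t$. Let $w\in[z,p^*]$, and let $P$ be the path from the root toward the sink of the cell of $z$.

**Case 1** $z\in P$. Then $cost(z,w)\le r(z)\le r(w)$.

**Case 2** $z\notin P$. The path $[z,p^*]$ joins $P$ at a junction $v$. Since $P$ continues into a tallest branch at $v$, we have $d(z,v)\le h(v)\le t\,r(v)$. If $w\in[z,v]$, then $d(z,w)\le t\,r(v)\le t\,r(w)$. Otherwise $d(z,w)\le t\,r(v)+r(w)-r(v)\le t\,r(w)$. ∎

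## 6 Non-Anonymous Mechanisms

We now prove the converse of Theorem 5. Assume that no unbounded cell contains a circle or a line.

Choose $\eta>0$ smaller than half of every edge length. For each bounded cell $C$, let $K_C=\{x\in C:r(x)\ge\eta\}$. This set is connected. The rest of $C$ consists of disjoint open segments of length $\eta$ joining $F$ to $K_C$, which we call *stubs*.

Contract each $K_C$ to a point $p_C$. The resulting network $\bar G$ is admissible, since its bounded cells are stars. We use bars for images and distances in $\bar G$. Contraction increases neither distances nor costs. With the sinks $p_C$, all gaps are empty. The point $p_C$ helps $\bar x$ exactly when $x\in C$ and $r(x)>\eta/2$.

**Mechanism 2.** Run Mechanism 1 on $\bar{\mathbf x}$ in $\bar G$. If its output is not a sink, output the corresponding point of $G$. If its output is $p_C$, then $p_C$ helps some agent. Call the smallest-index such agent the *chooser*, and output the point of $K_C$ nearest to her.

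**Theorem 16.** *Under the assumption above, Mechanism 2 is strategy-proof and bounded. Hence a bounded strategy-proof mechanism exists if and only if no unbounded cell contains a circle or a line.*

*Proof.* Agents outside the bounded cells have the same costs in $G$ and $\bar G$, so Theorems 10 and 11 cover them. Consider an agent $i$ in a bounded cell $C$, and let $y$ be the truthful output.

**Strategy-proofness.** Suppose a misreport gives an output $y'$ that helps $i$. Then $\bar y'$ helps $\bar x_i$: if $x_i$ is on a stub, her distance to $F$ is unchanged, and if $x_i\in K_C$, every point of the star helps $\bar x_i$. By Theorem 10, $\bar y$ also helps $\bar x_i$, and
$$\bar d(\bar x_i,\bar y)\le\bar d(\bar x_i,\bar y')\le d(x_i,y').\tag{6}$$
By Lemma 9, $\bar y\in[\bar x_i,p_C]$. If $\bar y\ne p_C$, or if $i$ is the chooser, then $d(x_i,y)=\bar d(\bar x_i,\bar y)$, and (6) shows that she does not gain. Otherwise $\bar y=p_C$ and the chooser is an agent $j<i$.

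**Case 1** $\bar y'=p_C$. The chooser is still $j$, so $y'=y$.

**Case 2** $\bar y'\ne p_C$. Since $\beta_j>\eta$, agent $j$ accepts only $[\bar x_j,p_C]$ within this star. So $y'$ lies on her stub, whose inner end is $y$. If $x_i$ is on the same stub, (6) gives $d(x_i,y)\le d(x_i,y')$. If not, every path in $C$ from $x_i$ to $y'$ passes through $y$. In neither situation does $i$ gain.

**Approximation Ratio.** Let $\delta=MC(\mathbf x,y^*)$ for an arbitrary $y^*$, and let $\bar\rho\ge2$ be the guarantee of Mechanism 1 on $\bar G$. All costs at $\bar y$ are at most $\bar\rho\delta$.

If $\bar\rho\delta\ge\eta/2$, then agent $i$ pays at most $R_C\le(2R_C\bar\rho/\eta)\,\delta$. If $r(x_i)\le\bar\rho\delta$, she pays at most $\bar\rho\delta$. In the remaining case $\bar y$ helps $\bar x_i$, so $\bar y\in[\bar x_i,p_C]$.

If $\bar y\ne p_C$, her cost is the same as in $\bar G$. If $\bar y=p_C$, let $j$ be the chooser. Both $r(x_i)$ and $r(x_j)$ exceed $\delta$, so $d(x_i,x_j)\le2\delta$. Also $d(x_j,y)\le\bar\rho\delta$. Hence $i$ pays at most $(2+\bar\rho)\delta$. ∎

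## 7 Conclusions and Open Problems

The line and the circle turn out to be the only obstructions to anonymous deterministic mechanisms: a bounded ratio is compatible with strategy-proofness exactly when the prelocated facilities meet every copy of them. In that case the best anonymous maximum-cost ratio is $2\Gamma$. Dropping anonymity removes the obstruction only for circles in bounded cells, and on admissible networks it improves the ratio by at most an additive $2$.

Several questions remain. We do not know the exact non-anonymous ratio on general networks, in particular when a cell contains a circle. For the social cost, Theorem 12 fixes the dependence on $n$ for each admissible network, but not the dependence on the network. It would also be interesting to determine the best randomized ratio as a function of $(G,F)$, and to characterize the networks to which two or more facilities can be added.
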